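# Matching Finite-Sample Bounds and Sharp Truncation Thresholds for Asynchronous V-Trace

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the mean-square sample complexity of tabular $n$-step V-trace depends on $n$ and on the truncation level $\bar c$. The bound of Chen et al. (2021a) grows like $(\gamma\bar c)^{2n}/\epsilon^2$ when $\bar c>1/\gamma$. We show that in this range the worst-case complexity is $(\gamma\bar c)^n+\max(1,\gamma^2\bar c)^n/\epsilon^2$, up to factors polynomial in $n$ and $\log(1/\epsilon)$. We also obtain matching bounds on every individual problem with noisy rewards. The threshold $1/\gamma$ is therefore sharp, even though the return has bounded variance for all $\bar c<1/\gamma^2$. The cause is the overlap between successive returns. If each transition enters $r$ updates, stability is governed by the $2r$-th moment of the importance weights, and the threshold becomes $\gamma^{-2r/(2r-1)}$. In particular, skipping updates can reduce the sample complexity from exponential to polynomial.

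## 1 Introduction

Off-policy temporal-difference (TD) learning evaluates one policy from data generated by another. Multi-step methods correct for the mismatch with products of importance sampling ratios, which can be very large. V-trace (Espeholt et al., 2018) controls these products by truncating each factor at a level $\bar c$.

Chen, Maguluri, Shakkottai and Shanmugam (2021a) analyzed V-trace along a single trajectory as a Markovian stochastic approximation (SA) algorithm. Their bound contains the factor $(\sum_{i<n}(\gamma\bar c)^i)^2$, where $\gamma$ is the discount factor. They interpret it as variance and recommend $\bar c\le 1/\gamma$. An upper bound cannot show whether this restriction is necessary, or what makes it so. We answer both questions.

### 1.1 Main Contributions

**Matching bounds on every problem.** Let $\Lambda_p$ be the exponential growth rate of the $L^p$ norm of the discounted importance weights, and let $\bar\Lambda_p=\max(1,\Lambda_p)$. With its best constant stepsize, V-trace needs $\bar\Lambda_\infty^n+\bar\Lambda_2^{2n}/\epsilon^2$ samples, up to factors polynomial in $n$ and $\log(1/\epsilon)$. A single cycle on which the truncated ratios have geometric mean above $1/\gamma$ forces an exponential cost, however unlikely that cycle is.

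**A hierarchy of thresholds.** If V-trace updates once every $n/r$ transitions, then $\Lambda_{2r}$ replaces $\Lambda_\infty$, under a support condition for the lower bound. The complexity is polynomial in $n$ on all problems exactly when $\bar c\le\gamma^{-2r/(2r-1)}$.

**Other stepsizes and error criteria.** On a one-state example, the exponential lower bound holds for every non-increasing stepsize sequence, and already for the mean absolute error. In contrast, polynomially many samples always suffice at a fixed confidence level.

**A sharper bound for SA.** The upper bounds follow from a theorem for nonlinear contractive SA in which different constants control stability and variance.

### 1.2 Motivation and Technical Approach

**Example 1.** There is one state, and there are two actions, $0$ and $1$. The target policy always plays $1$. The behavior policy plays $1$ with probability $1/\bar c$, where $\bar c>1$.

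Suppose $\gamma\bar c>1$. A window of $n$ ones has weight of order $(\gamma\bar c)^n$ and probability $\bar c^{-n}$. Its contribution to the variance is thus of order $(\gamma^2\bar c)^n$.

Once such a window has occurred, however, the next window repeats it with probability $1/\bar c$. Each repetition multiplies the error by about $\alpha(\gamma\bar c)^n$, where $\alpha$ is the stepsize. The rare event is paid for once, and its effect then compounds. This suggests that stability requires $\alpha\lesssim(\gamma\bar c)^{-n}$, whatever the variance. For $\gamma=0.9$ and $\bar c=1.2$, the variance is bounded uniformly in $n$, yet we will show that $\Omega(1.08^n)$ samples are needed.

On a general problem the multipliers are matrices, and large updates may cancel. We exclude cancellation with a determinant identity along a cycle, or by steering the last few transitions of each window. For the upper bound, we expand each update over chains of overlapping windows before applying a Lyapunov drift argument.

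### 1.3 Related Literature

Work on off-policy learning is discussed in Section 3.5.

Smooth Lyapunov functions for contractive SA are due to Chen et al. (2020). Conditioning on a delayed iterate to handle Markovian noise goes back to Bertsekas and Tsitsiklis (1996) and Srikant and Ying (2019). Chen et al. (2021a) combine these tools under a uniform Lipschitz bound, and Chen and Maguluri (2026) survey later developments. We use both tools.

It is known that dependent noise can destroy moment bounds. Durmus et al. (2021) give stability conditions for Markovian matrix products, together with an unstable example driven by a chain that is not geometrically ergodic. Borkar et al. (2021) construct a scalar recursion, driven by a queue, that converges almost surely while its second moment diverges. Our lower bounds also use long excursions, but they locate the stability threshold of a standard algorithm on finite problems.

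## 2 Stochastic Approximation with Overlapping Samples

### 2.1 Problem Setting

Given a deterministic $x_0\in\mathbb R^d$ and random operators $F_k$, consider
$$x_{k+1}=x_k+\alpha U_k(x_k),\qquad U_k(x)=F_k(x)-x.$$

**Assumption 2.1.** The function $M(x)=\frac12\|x\|^2$ is differentiable, with $\|\nabla M(x)-\nabla M(y)\|_*\le L\|x-y\|$ for some $L\ge1$. The operator $\bar F$ is a $(1-\omega)$-contraction in $\|\cdot\|$, with $\omega\in(0,1)$ and fixed point $x^*$.

**Assumption 2.2.** There are a filtration $\{\mathcal F_k\}$, integers $\nu\ge1$ and $\tau\ge0$, constants $b,\delta\ge0$, and random variables $W_k\ge0$ such that, for all $x,y$:

1. $F_k$ and $W_k$ are $\mathcal F_{k+\nu}$-measurable.
2. $\|U_k(x)-U_k(y)\|\le W_k\|x-y\|$ and $\|U_k(x^*)\|\le bW_k$.
3. $\|\mathbb E[F_k(x)\mid\mathcal F_{k-\tau}]-\bar F(x)\|\le\delta(\|x-x^*\|+b)$ for $k\ge\tau$.

**Assumption 2.3.** There are $A,B\ge1$ such that, for all $h\ge0$ and $i_0<\dots<i_h$,
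$$\mathbb E[W_{i_0}^2\cdots W_{i_h}^2\mid\mathcal F_{i_0}]\le A^2B^{2h}.$$

*Remark.* Assumption 2.3 holds whenever $\mathbb E[W_k^2\mid\mathcal F_k]\le A^2$ and $W_k\le B$. With limited overlap, $B$ can be much smaller than $\sup W_k$.

### 2.2 Finite-Sample Convergence Guarantees

**Theorem 2.1.** Suppose Assumptions 2.1–2.3 hold, and let $\zeta=\alpha(\tau+\nu)LA^2+\delta$. If $\alpha\nu B\le1/4$ and $\zeta\le\omega/160$, then for all $k\ge0$,
$$\mathbb E\|x_k-x^*\|^2\le 8(\|x_0-x^*\|^2+b^2)(1-\alpha\omega)^k+\frac{160\,b^2\zeta}{\omega}.$$

In Chen et al. (2021a), the square of the worst-case Lipschitz constant enters both the stepsize condition and the variance term. Here $B$ enters only the stepsize condition, and only linearly.

### 2.3 Outline of the Proof

The difficulty is that $x_k$ and $W_k$ depend on the same samples. We write $x_k$ as $x_{k-\nu}$ plus the intervening updates, and treat each of those updates in the same way. Chains with $h$ links contribute at most $A(\alpha\nu B)^h$ times the size of an earlier iterate. Summing over $h$ bounds the update in $L^2$ at scale $A$, after which the drift argument applies. Appendix A gives the details.

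## 3 Sample Complexity of V-Trace

Consider a finite MDP with $d$ states, transition matrices $P_a$, and discount factor $\gamma\in(0,1)$. Write $H=1/(1-\gamma)$. Given the state-action trajectory, the rewards $R_t\in[0,1]$ are independent, and the law of $R_t$ depends only on $(S_t,A_t)$. Actions follow a behavior policy $\pi_b$, and $\pi$ is the target policy.

**Assumption 3.1.** If $\pi(a|s)>0$, then $\pi_b(a|s)>0$. The chain $\{S_t\}$ is irreducible and aperiodic.

Let $\kappa$ be the stationary distribution of $\{S_t\}$, and let $t_\alpha$ be its total-variation mixing time at precision $\alpha$. For truncation levels $\bar\rho\ge\bar c\ge1$, let
$$c(s,a)=\min\Big(\bar c,\frac{\pi(a|s)}{\pi_b(a|s)}\Big),\qquad \rho(s,a)=\min\Big(\bar\rho,\frac{\pi(a|s)}{\pi_b(a|s)}\Big).$$
Write $c_t=c(S_t,A_t)$ and $\rho_t=\rho(S_t,A_t)$, and define
$$z_{t,u}=\prod_{j=t}^{u-1}\gamma c_j,\qquad w_t=\sum_{i=t}^{t+n-1}z_{t,i}\rho_i .$$
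Let $n\ge2$, and let the *stride* $m$ divide $n$. With $t=km$ and $\mathbf e_s$ the coordinate vector of state $s$, V-trace performs
$$V_{k+1}=V_k+\alpha\,\mathbf e_{S_t}\sum_{i=t}^{t+n-1}z_{t,i}\rho_i\big(R_i+\gamma V_k(S_{i+1})-V_k(S_i)\big).\tag{1}$$

*Reuse level* $r\in\{1,2,\dots\}$ means $m=n/r$, with $n$ a multiple of $r$. Reuse level $r=\infty$ means $m=1$, which is the algorithm of Chen et al. (2021a).

A *problem* consists of the MDP, the two policies and the truncation levels. Below, $C$ denotes a positive constant that may change from line to line. It may depend on the problem and on $r$, but not on $n,k,\alpha$ or $\epsilon$.

### 3.1 Properties of the V-Trace Algorithm

Let $V^*\in[0,H]^d$ be the value function of the policy proportional to $\min(\bar\rho\pi_b,\pi)$. Let $C_{\min}$ and $D_{\min}$ be the minima over $s$ of $\mathbb E[c_t|S_t=s]$ and $\mathbb E[\rho_t|S_t=s]$, and put
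$$\omega_n=\kappa_{\min}(1-\gamma)D_{\min}\sum_{i<n}(\gamma C_{\min})^i\in[1/C,1).$$
We use two known results.

**Fact 1** (Chen et al., 2021a, Section 3.2.1 and Appendix C.1). Write (1) as $V_{k+1}=V_k+\alpha(F_k(V_k)-V_k)$. The stationary mean $\bar F$ of $F_k$ is affine and fixes $V^*$. Its linear part is non-negative, with row sums at most $1-\omega_n$.

**Fact 2** (Chen et al., 2021b, Section 2.3). Suppose a non-negative $d\times d$ matrix has row sums at most $1-\omega$, where $\omega\in(0,1)$. Then there is a probability vector $\mu$ with entries at least $\omega/(2d)$ such that the matrix has norm at most $1-\omega/2$ in every $\mu$-weighted $\ell_p$ norm.

An *edge* is a triple $(s,a,s')$ with $\pi_b(a|s)P_a(s,s')>0$. A *cycle* is a closed path of edges through distinct states. For $1\le p<\infty$, define
$$\mathsf M_p(s,s')=\sum_a\pi_b(a|s)(\gamma c(s,a))^pP_a(s,s'),\qquad \Lambda_p=(\text{spectral radius of }\mathsf M_p)^{1/p}.$$
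Let $\Lambda_\infty$ be the largest geometric mean of $\gamma c(s,a)$ over a cycle. Set $\bar\Lambda_p=\max(1,\Lambda_p)$ and $\eta(x)=\sum_{i<n}x^i$. Let $\mathcal G_t$ be the history up to and including $S_t$.

**Proposition 3.1.** Under Assumption 3.1, the following hold.

1. $\Lambda_p$ is non-decreasing in $p\in[1,\infty]$. Moreover $\Lambda_p\le\gamma\bar c^{\,1-1/p}$, with equality in Example 1.
2. With $W_k=6w_{km}$ and $\mathcal F_k=\mathcal G_{km}$, Assumption 2.3 holds for each of the following pairs:

   (a) $A=6\sqrt{\bar\rho}\,\eta(\gamma\sqrt{\bar c})$ and $B=6\bar\rho\,\eta(\gamma\bar c)$;

   (b) $A=n^C\bar\Lambda_2^{\,n}$ and $B=n^C\bar\Lambda_{2r}^{\,n}$.

The proof is in Appendix B.1.

### 3.2 Finite-Sample Bounds of V-Trace

Let $\mathcal E_k$ be the supremum of $\mathbb E\|V_k-V^*\|_\infty^2$ over initial states and over $V_0\in[0,H]^d$.

**Theorem 3.1.** Suppose Assumption 3.1 holds. Take either pair $(A,B)$ from Proposition 3.1, and let $L=\max(2,\log(2d/\omega_n))$. If $\alpha nB\le1/4$ and $\alpha(t_\alpha+n)LA^2\le\omega_n/640$, then for all $k\ge0$,
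$$\mathcal E_k\le120H^2\Big(1-\frac{\alpha\omega_n}{2}\Big)^k+4800H^2\,\frac{LA^2}{\omega_n}\,\alpha(t_\alpha+n).$$

The proof is in Appendix B.2. With pair (a), the factor $\bar\rho^2\eta(\gamma\bar c)^2$ in the variance term of Chen et al. (2021a) becomes $\bar\rho\,\eta(\gamma\sqrt{\bar c})^2$.

### 3.3 Matching Lower Bounds

Define the sample complexity $N_{n,r}(\epsilon)$ as the least number of transitions $(K-1)m+n$, over $K\ge1$ and $\alpha>0$, for which $\sup_{k\ge K}\mathcal E_k\le\epsilon^2$.

**Assumption 3.2.**

1. The reward variance is at least $\sigma^2>0$ at every state-action pair.
2. If $r<\infty$, then $d\ge2$, and $\pi(\cdot|s)$ and $\pi_b(\cdot|s)$ have the same support for every $s$.

Part 2 places no restriction on the original algorithm. Fair-coin rewards satisfy part 1. They can be realized with a deterministic reward function by splitting every action into two equally likely copies with rewards $0$ and $1$. Our worst-case conclusions therefore also hold in the reward model of Chen et al. (2021a).

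We first show that the stepsize restriction involving $B$ is necessary. This needs no assumption on the reward variance.

**Proposition 3.2.** Suppose Assumptions 3.1 and 3.2(2) hold, and $\Lambda_{2r}>1$.

1. Let $r=\infty$. Start on a cycle attaining $\Lambda_\infty$, and let $P_\circ$ be the probability of following it for one lap. If
$$\alpha(1-\gamma)(\Lambda_\infty^n-1)>1+1/P_\circ,$$
then $\limsup_k\mathbb E\|V_k-V^*\|_\infty=\infty$ for every $V_0$ outside a proper affine subspace.
2. Let $r<\infty$. If $n$ is large enough and $\alpha>C\Lambda_{2r}^{-n}$, then $\limsup_k\mathcal E_k=\infty$.

We can now state the main result.

**Theorem 3.2.** Fix $r\in\{1,2,\dots,\infty\}$ and a problem satisfying Assumptions 3.1 and 3.2. Let
$$\mathcal N=\underbrace{\bar\Lambda_{2r}^{\,n}}_{\text{Overlap}}+\underbrace{\bar\Lambda_2^{\,2n}/\epsilon^2}_{\text{Variance}}.$$
There are $C$ and $n_0$ such that, for all $n\ge n_0$ and $\epsilon\in(0,1/6]$,
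$$n^{-C}\,\mathcal N\;\le\; N_{n,r}(\epsilon)\;\le\; n^{C}\log^2(1/\epsilon)\,\mathcal N .$$
The upper bound needs only Assumption 3.1.

Both results are proved in Appendix C. For $r=\infty$ and $\gamma\bar c>1$, Proposition 3.1(1) shows that the worst case of $\mathcal N$ is
$$(\gamma\bar c)^n+\max(1,\gamma^2\bar c)^n/\epsilon^2 .$$
At fixed accuracy, the exponent in the earlier bound can therefore be halved, and it cannot be reduced further.

### 3.4 Diminishing Stepsizes and Other Error Criteria

A diminishing stepsize eventually becomes stable, so one might hope to make progress before that point. The next theorem, proved in Appendix D, rules this out.

**Theorem 3.3.** Consider Example 1 with any rewards. Fix $p\in[1,\infty)$ and $r$ such that $\Lambda:=\gamma\bar c^{\,1-1/(pr)}>1$. There are $\epsilon_0,C,n_0>0$, depending only on $\gamma,\bar c,p,r$, with the following property. Let $n\ge n_0$, and run (1) with any deterministic stepsizes $\alpha_0\ge\alpha_1\ge\dots\ge0$. If $\mathbb E|V_K-V^*|^p\le\epsilon_0^p$ both for $V_0=0$ and for $V_0=H$, then $K\ge\Lambda^n/C$.

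The stepsizes may depend on $n$ and $K$. The case $p=1$, $r=\infty$ is the algorithm and error criterion in the sample complexity result of Chen et al. (2021a).

**Corollary 3.1.** Fix $\gamma,\bar c,\bar\rho$ and $r$. Then $N_{n,r}(\epsilon)$ is polynomially bounded in $n$, for every $\epsilon>0$ and every problem satisfying Assumption 3.1, if and only if
$$\bar c\le\gamma^{-2r/(2r-1)}.$$
The threshold is $\gamma^{-2}$ for disjoint windows, $\gamma^{-4/3}$ for $r=2$, and $\gamma^{-1}$ for $r=\infty$.

*Proof.* The inequality says that $\gamma\bar c^{\,1-1/(2r)}\le1$. If it holds, use Proposition 3.1(1) and the upper bound of Theorem 3.2. Otherwise use Theorem 3.3 with $p=2$. ∎

These lower bounds come from rare trajectories, and they do not extend to fixed confidence.

**Proposition 3.3.** Suppose Assumption 3.1 holds and $r=\infty$. For all $n\ge2$ and $\epsilon,\delta_0\in(0,1/2)$, there are $\alpha>0$ and $K\le(n/(\epsilon\delta_0))^C$ such that $\mathbb P(\|V_K-V^*\|_\infty>\epsilon)\le\delta_0$ for every initial state and every $V_0\in[0,H]^d$.

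The proof is in Appendix E. Thus, when $\Lambda_\infty>1$, a fixed-confidence guarantee obtained from the mean-square sample complexity loses an exponential factor in $n$.

### 3.5 Related Literature on V-Trace

The closest results are the upper bounds of Chen et al. (2020) for synchronous V-trace and of Chen et al. (2021a) for asynchronous V-trace. Chen et al. (2021b) improve the dependence on the state space for a family of action-value methods. Their bound still contains the square of the largest possible weight.

The growth of importance sampling variance with the horizon is classical (Glynn and Iglehart, 1989). Yu (2012) showed that a cycle whose discounted ratios have product above one makes off-policy eligibility traces unbounded. Our condition $\Lambda_\infty>1$ has the same form. We know of no earlier result that derives a sample complexity lower bound from it, or that identifies the dependence on the reuse level.

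The instability here also differs from off-policy divergence under function approximation. By Fact 1, the mean operator is always a contraction.

## 4 Conclusion

The mean-square cost of V-trace has a variance term and an overlap term, and the overlap term is what makes $\bar c\le1/\gamma$ necessary. Our bounds identify the exponential rates of both terms on individual problems. They leave open the optimal polynomial factors in $n$ and the optimal dependence on the horizon and on exploration. The lower bounds concern algorithm (1), not arbitrary estimators.

# Appendices

## A Proof of Theorem 2.1

Translate so that $x^*=0$, and set $x_j=x_0$ for $j<0$. Let $T=\tau+\nu$, $y_j=\|x_j\|+b$ and $a=8(\|x_0\|^2+b^2)$. For every integer $j$, define
$$\phi_j=a(1-\alpha\omega)^j+160b^2\zeta/\omega,\qquad \psi_j=2(\phi_j+b^2).$$
Since $\alpha TA\le1/160$, we have $(1-\alpha\omega)^T\ge1/2$, and hence $\psi_{j-T}\le2\psi_j$.

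We prove $\mathbb E\|x_j\|^2\le\phi_j$ by induction. This holds for $j\le0$. Suppose it holds for all $j\le k$, so that $\mathbb Ey_j^2\le\psi_j$ for those $j$.

**Step One: Bounding the updates.** Since $\|U_j(x_j)\|\le W_jy_j$,
$$y_i\le y_{i-\nu}+\alpha\sum_{j=\max(0,i-\nu)}^{i-1}W_jy_j .$$
Substituting this inequality into itself gives
$$W_iy_i\le\sum_{h\ge0}\alpha^h\sum_{i=j_0>\dots>j_h\ge0}W_{j_0}\cdots W_{j_h}\,y_{j_h-\nu},$$
where consecutive indices differ by at most $\nu$. The inner sum has at most $\nu^h$ terms, and $y_{j_h-\nu}$ is $\mathcal F_{j_h}$-measurable.

Let $\max(0,k-T)\le i\le k$. Then $j_h-\nu\ge k-(h+2)T$. Assumption 2.3 and Minkowski's inequality give
$$\|W_iy_i\|_{L^2}\le A\sqrt{\psi_k}\sum_{h\ge0}(\alpha\nu B)^h2^{(h+2)/2}\le4A\sqrt{\psi_k}.\tag{2}$$

**Step Two: The case $k<T$.** By (2), $\|x_{k+1}-x_0\|_{L^2}\le4\alpha TA\sqrt{\psi_k}\le\sqrt{\psi_k}/40$. Therefore
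$$\mathbb E\|x_{k+1}\|^2\le2\|x_0\|^2+(\phi_k+b^2)/4\le(a+\phi_k)/4\le\phi_{k+1},$$
where the last step uses $\phi_{k+1}\ge\max(a,\phi_k)/2$.

**Step Three: The case $k\ge T$.** The vector $x'=x_{k-T}$ is $\mathcal F_{k-\tau}$-measurable. By (2), $\|x_k-x'\|_{L^2}\le4\alpha TA\sqrt{\psi_k}$. Decompose $\langle\nabla M(x_k),U_k(x_k)\rangle=E_1+E_2+E_3$, where
$$\begin{aligned}
E_1&=\langle\nabla M(x'),U_k(x')\rangle,\\
E_2&=\langle\nabla M(x_k)-\nabla M(x'),U_k(x_k)\rangle,\\
E_3&=\langle\nabla M(x'),U_k(x_k)-U_k(x')\rangle .
\end{aligned}$$
We have $\|\nabla M(x)\|_*=\|x\|$ and $\langle\nabla M(x),x\rangle=\|x\|^2$. Hence $\langle\nabla M(x),\bar F(x)-x\rangle\le-\omega\|x\|^2$. Use Assumption 2.2(3), and then $\|x'\|^2\ge\|x_k\|^2-2\|x_k\|\|x_k-x'\|$, to get
$$\mathbb EE_1\le-\omega\mathbb E\|x'\|^2+2\delta\psi_k\le-\omega\mathbb E\|x_k\|^2+(8\alpha TA+2\delta)\psi_k .$$
By Cauchy–Schwarz and (2),
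$$\mathbb EE_2\le16\alpha TLA^2\psi_k,\qquad \mathbb EE_3\le\big\|W_k\|x'\|\big\|_{L^2}\|x_k-x'\|_{L^2}\le6\alpha TA^2\psi_k .$$
Smoothness gives $\|x_{k+1}\|^2\le\|x_k\|^2+2\alpha(E_1+E_2+E_3)+L\alpha^2\|U_k(x_k)\|^2$. Taking expectations,
$$\mathbb E\|x_{k+1}\|^2\le(1-2\alpha\omega)\phi_k+76\alpha\zeta\psi_k\le(1-\alpha\omega)\phi_k+160\alpha\zeta b^2=\phi_{k+1}.\qquad∎$$

## B Upper Bounds for V-Trace

### B.1 Proof of Proposition 3.1

The untruncated ratio has conditional mean one. So, for $p\ge1$,
$$\mathbb E[c_t^p|\mathcal G_t]\le\bar c^{\,p-1},\qquad \mathbb E[\rho_t^p|\mathcal G_t]\le\bar\rho^{\,p-1}.$$
Minkowski's inequality then gives
$$\mathbb E[w_t^p|\mathcal G_t]^{1/p}\le\bar\rho^{\,1-1/p}\,\eta(\gamma\bar c^{\,1-1/p}),\qquad\text{and in particular }\ \mathbb E[w_t|\mathcal G_t]\le H.\tag{3}$$
We also have
$$\mathbb E[z_{t,t+j}^p|\mathcal G_t]=(\mathsf M_p^j\mathbf 1)(S_t),\qquad z_{t,t+j}\le C\Lambda_\infty^j .\tag{4}$$
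The identity is the Markov property. For the inequality, delete cycles from the path until fewer than $d$ edges remain. Every state has an outgoing edge with $c>0$, so $\Lambda_p>0$ for all $p\in[1,\infty]$.

**Part 1.** By (4) and Gelfand's formula, $\Lambda_p=\lim_j\max_s\mathbb E_s[z_{0,j}^p]^{1/(pj)}$ for finite $p$. This gives monotonicity and $\Lambda_p\le\Lambda_\infty$. By Hölder's inequality, it also shows that $p\log\Lambda_p$ is convex in $p$. The row sums of $\mathsf M_p$ are at most $\gamma^p\bar c^{\,p-1}$, with equality in Example 1. The bound for $p=\infty$ is immediate.

**Part 2(a).** Use (3) with $p=2$, together with $w_t\le\bar\rho\,\eta(\gamma\bar c)$.

**Part 2(b).** For each fixed $p$, the Jordan form gives
$$\|\mathsf M_p^j\|_\infty\le n^C\bar\Lambda_p^{\,pj}\qquad(j\le n).\tag{5}$$
With (4), this yields $\mathbb E[w_t^2|\mathcal G_t]^{1/2}\le n^C\bar\Lambda_2^n$ and $w_t\le n^C\bar\Lambda_\infty^n$. This settles $r=\infty$.

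Let $r<\infty$. Since $w_t\le\bar\rho\sum_{j<n}z_{t,t+j}$, it suffices, at the cost of a factor $(6n\bar\rho)^{2(h+1)}$, to bound
$$\mathbb E\Big[\prod_{l=0}^h z_{i_lm,\,i_lm+j_l}^2\,\Big|\,\mathcal G_{i_0m}\Big]=\mathbb E\Big[\prod_t(\gamma c_t)^{2\chi_t}\,\Big|\,\mathcal G_{i_0m}\Big]\tag{6}$$
for arbitrary $j_l<n$. Here $\chi_t\le r$ counts the intervals $[i_lm,i_lm+j_l)$ that contain $t$.

Put $f(0)=0$ and $f(j)=2j\log\bar\Lambda_{2j}$ for $j\ge1$. By Part 1, $f$ is non-decreasing and convex on the non-negative integers. Convexity at $1$ is the inequality $\bar\Lambda_4\ge\bar\Lambda_2$.

The endpoints of the intervals define at most $2h+1$ pieces on which $\chi_t$ is constant. Conditioning on these pieces in reverse order and using (5), we bound (6) by $n^{C(2h+1)}\exp\sum_tf(\chi_t)$.

Extend every interval to length $n$, which can only increase the sum, and insert the intervals from left to right. The first contributes $nf(1)$. Each later interval consists of $r$ blocks of length $m$, and its $j$-th block is already covered at most $r-j$ times. By convexity, it adds at most
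$$m\sum_{j=1}^r\big(f(r-j+1)-f(r-j)\big)=mf(r).$$
Hence $\exp\sum_tf(\chi_t)\le\bar\Lambda_2^{\,2n}\bar\Lambda_{2r}^{\,2nh}$, as required. ∎

### B.2 Proof of Theorem 3.1

Let $\|\cdot\|$ be the weighted $\ell_L$ norm given by Facts 1 and 2. Then $\|x\|\le\|x\|_\infty\le e\|x\|$. The function $\frac12\|\cdot\|^2$ is $(L-1)$-smooth (Beck, 2017, Example 5.11). So Assumption 2.1 holds with $\omega=\omega_n/2$.

The update $U_k$ is $2w_{km}$-Lipschitz in $\|\cdot\|_\infty$, and $\|U_k(V^*)\|_\infty\le Hw_{km}$. Thus parts 1 and 2 of Assumption 2.2 hold with $\nu=n/m$, $W_k=6w_{km}$ and $b=H$.

Coordinate $s$ of $\mathbb E[U_k(V)|\mathcal F_{k-\tau}]$ equals $\mathbb P(S_{km}=s|\mathcal F_{k-\tau})f_s(V)$, where $f_s(V)$ is the mean update for a window starting at $s$. We have
$$|f_s(V)|\le\mathbb E_s[W_0](\|V-V^*\|+H).$$
Therefore part 3 holds with $\tau=t_\alpha$ and $\delta=\alpha\max_s\mathbb E_s[W_0]\le\alpha A$. Consequently $\zeta\le2\alpha(t_\alpha+n)LA^2$. Apply Theorem 2.1 and multiply by $e^2$. ∎

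## C Lower Bounds for V-Trace

In this appendix, $\|\cdot\|$ is the sup norm or its induced matrix norm. Define
$$G_t=\mathbf e_{S_t}\sum_{i=t}^{t+n-1}z_{t,i}\rho_i(\mathbf e_{S_i}-\gamma\mathbf e_{S_{i+1}})^\top,\qquad \Phi_{k,j}=(I-\alpha G_{(k-1)m})\cdots(I-\alpha G_{jm}),$$
and let $\Phi_k=\Phi_{k,0}$. Two runs on the same data whose initial vectors differ by $v$ differ by $\Phi_kv$ after $k$ updates.

Since $\|G_t\|\le2w_t$,
$$\|\Phi_{k,j}-I\|\le\exp\Big(2\alpha\sum_{i=j}^{k-1}w_{im}\Big)-1.\tag{7}$$
By (3), Markov's inequality and $e^{1/4}-1<0.3$,
$$\mathbb P\big(\|\Phi_{k,j}-I\|\le0.3\mid\mathcal G_{jm}\big)\ge\tfrac12\qquad\text{whenever }\alpha(k-j)\le\tfrac1{16H}.\tag{8}$$

### C.1 Proof of Proposition 3.2(1)

The determinant step below is in the spirit of Kahan's (1958) argument for successive over-relaxation.

Let the cycle have states $s_0,\dots,s_{\ell-1}$ and ratios $c_j,\rho_j$, and write $q=\Lambda_\infty$. While the trajectory follows the cycle, the updates read and write only these $\ell$ coordinates. On them, let $(\Sigma v)_j=v_{j+1\bmod\ell}$, and define
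$$Z=\gamma\,\mathrm{diag}(c_j)\Sigma,\qquad \Gamma=\sum_{i<n}Z^i\,\mathrm{diag}(\rho_j)(I-\gamma\Sigma).$$
The linear part of the update at $s_j$ is $v_j\leftarrow v_j-\alpha(\Gamma v)_j$.

Let $\Psi$ be the matrix of one lap, and let $\Gamma_-$ be the strictly lower triangular part of $\Gamma$. Then $v'=\Psi v$ satisfies $v'=v-\alpha\Gamma_-v'-\alpha(\Gamma-\Gamma_-)v$. Hence
$$(I+\alpha\Gamma_-)(I-\Psi)=\alpha\Gamma,\qquad\text{so}\qquad\det(I-\Psi)=\alpha^\ell\det\Gamma .$$
The characteristic polynomial of $Z$ is $x^\ell-q^\ell$. Also $\prod\rho_j\ge\prod c_j\ge q^\ell$. Therefore
$$|\det\Gamma|=\frac{|\det(I-Z^n)|}{q^\ell-1}\Big(\prod_j\rho_j\Big)(1-\gamma^\ell)\ge(q^n-1)^\ell(1-\gamma)^\ell .$$
So $\Psi$ has an eigenvalue $\lambda$ with $|1-\lambda|\ge\alpha(1-\gamma)(q^n-1)$. By hypothesis, $|\lambda|P_\circ>1$.

Let $\xi$ be a left eigenvector for $\lambda$ with $\|\xi\|_1=1$, extended by zero off the cycle. On the event that the first $j+n$ laps follow the cycle, $\xi^\top\Phi_{j\ell}v=\lambda^j\xi^\top v$. Thus
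$$\mathbb E\|\Phi_{j\ell}v\|\ge P_\circ^{\,j+n}|\lambda|^j|\xi^\top v|,$$
which diverges unless $\xi^\top v=0$. Any two initial vectors with bounded mean error therefore differ by an element of this proper subspace. ∎

### C.2 Proof of Proposition 3.2(2)

By Assumption 3.2(2), every edge has $\rho\ge c\ge1/C$. Each $\mathsf M_p$ is therefore primitive, and the Perron–Frobenius theorem gives, for fixed $p$,
$$\mathsf M_p^j(s,s')\ge\Lambda_p^{pj}/C\qquad\text{for all }s,s'\text{ and all large }j.\tag{9}$$

For a path $x$ with $j$ edges, write $z(x)=z_{0,j}$ and
$$h_v(x)=\sum_{i<j}z_{0,i}\rho_i\big(v(s_i)-\gamma v(s_{i+1})\big).$$
Under concatenation, $h_v(xy)=h_v(x)+z(x)h_v(y)$.

**Lemma C.1.** There is an integer $L_1$ such that, for every state $s$ and vector $v$, two paths of length $L_1$ from $s$ have values of $h_v$ differing by at least $2\|v\|$.

*Proof.* Assume $\|v\|=1=|v(s^*)|$. Choose $L_0$ so that any two states are joined by paths of lengths $L_0$ and $L_0+1$. Note that $\Lambda_\infty\ge\Lambda_{2r}>1$.

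Let $y$ make $j$ laps of a cycle attaining $\Lambda_\infty$ and then move to $s^*$ in $L_0$ steps. Let $y^+$ extend $y$ by one edge. Then
$$|h_v(y^+)-h_v(y)|\ge z(y)(1-\gamma)/C\ge\Lambda_\infty^j/C .$$
So one of $y,y^+$ has $|h_v|\ge\Lambda_\infty^j/C$. Precede it by a path from $s$, of length $L_0+1$ for $y$ or $L_0$ for $y^+$. The result has length $L_1=j\ell+2L_0+1$, where $\ell$ is the cycle length, and it satisfies $|h_v|\ge\Lambda_\infty^j/C-C$.

The constants do not depend on $j,s,v$, so we can fix $j$ such that this is at least $2H+2$. On the other hand, a random path of length $L_1$ from $s$ has $\mathbb E|h_v|\le2H$, as in (3). Some path therefore has $|h_v|\le2H$. ∎

Take $m$ large compared with $L_1$, and let $v_k=\Phi_k\mathbf 1$. Put $u=km+n-L_1$. Then
$$v_{k+1}(S_{km})=X-\alpha z_{km,u}\,h_{v_k}(\text{the path from time }u\text{ to time }u+L_1),$$
where $X$, $z_{km,u}$ and $v_k$ are $\mathcal G_u$-measurable. Indeed, the preceding window ends at time $km+n-m\le u$.

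By Lemma C.1, some path, selected using $\mathcal G_u$, gives $\|v_{k+1}\|\ge\alpha z_{km,u}\|v_k\|$. Let $\Omega_k$ be the event that the trajectory follows this path. Then $\mathbb P(\Omega_k|\mathcal G_u)\ge1/C$.

Let $Z_l=z_{lm,(l+1)m-L_1}$, so that $z_{km,u}\ge Z_k\cdots Z_{k+r-1}/C$. In the product over $k<K$, each $Z_l$ with $r-1\le l<K$ occurs exactly $r$ times. The product of the remaining factors is at least some $a_n>0$ that does not depend on $K$. On $\bigcap_{k<K}\Omega_k$, for $K\ge r$,
$$\|v_K\|\ge a_n(\alpha/C)^K\prod_{l=r-1}^{K-1}Z_l^{\,r}.$$
By (9), $\mathbb E[Z_l^{2r}|\mathcal G_{lm}]\ge\Lambda_{2r}^{2n}/C$. The events $\Omega_k$ constrain only the last $L_1$ transitions of a block, while the $Z_l$ use only the other transitions. Squaring and conditioning in reverse time order gives
$$\mathbb E\|v_K\|^2\ge a_n'\,(\alpha\Lambda_{2r}^n/C)^{2K},$$
with $a_n'>0$ independent of $K$. This diverges if $\alpha\Lambda_{2r}^n>C$. Comparing the runs from $0$ and $H\mathbf 1$ completes the proof. ∎

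### C.3 Proof of Theorem 3.2

**Upper bound.** Use Theorem 3.1 with pair (b) and $1/\alpha=n^{C'}\mathcal N\log(1/\epsilon)$. Geometric mixing gives $t_\alpha\le C(1+\log(1/\alpha))$. For $C'$ large, both stepsize conditions hold and the variance term is at most $\epsilon^2/2$. The other term is at most $\epsilon^2/2$ once $k\ge C\log(1/\epsilon)/\alpha$.

For the lower bound, suppose $\sup_{k\ge K}\mathcal E_k\le\epsilon^2$, and let $N=(K-1)m+n\ge K$.

**Step One: The overlap term.** Comparing the runs from $0$ and $H\mathbf 1$ gives
$$\big(\mathbb E\|H\Phi_K\mathbf 1\|^2\big)^{1/2}\le2\epsilon\le1/3.\tag{10}$$
If $\alpha K\le1/(16H)$, then (8) makes the left side at least $0.35$. Hence
$$N\ge\frac1{16H\alpha}.\tag{11}$$
If $\Lambda_{2r}>1$, Proposition 3.2 forces
$$\alpha\le C\Lambda_{2r}^{-n}.\tag{12}$$
So $N\ge\bar\Lambda_{2r}^n/C$. This is trivial when $\Lambda_{2r}\le1$.

**Step Two: The variance term when $\Lambda_2\le1$.** Write $V_k=\Phi_kV_0+\sum_tg_{k,t}R_t$. The vectors $g_{k,t}$ depend only on states and actions. Conditional independence of the rewards gives, for any initial distribution,
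$$\mathcal E_k\ge\frac{\sigma^2}{d}\sum_t\mathbb E\|g_{k,t}\|^2.\tag{13}$$
Adding $1$ to every reward and $H\mathbf 1$ to $V_0$ leaves all temporal differences unchanged. Hence $\sum_{t<N}g_{K,t}=H\mathbf 1-H\Phi_K\mathbf 1$.

As in the Gauss–Markov theorem, we apply Cauchy–Schwarz to this constraint. With (10) and (13), it gives
$$\epsilon^2\ge\frac{\sigma^2(H-1/3)^2}{dN}.$$
Thus $N\ge1/(C\epsilon^2)$, which finishes the case $\Lambda_2\le1$.

From now on, let $\Lambda_2>1$. Then (12) holds, so $\alpha$ is exponentially small in $n$. Fix $k\ge K$ large. We will find at least $1/(C\alpha)$ times $t$ with
$$\mathbb E\|g_{k,t}\|^2\ge\alpha^2\Lambda_2^{2n}n^{-C}.\tag{14}$$
Then (13) gives $\epsilon^2\ge\alpha\Lambda_2^{2n}n^{-C}$, and (11) completes the proof.

**Step Three: Proof of (14) for $r<\infty$.** Take $j$ with $0\le k-j-r\le1/(16H\alpha)$, and let $t=jm+n-1$. Update $j$ is the first to use $R_t$. It adds $R_t$ to coordinate $S_{jm}$ with coefficient $\alpha z_{jm,t}\rho_t\ge\alpha z_{jm,t+1}$.

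Let $\Omega$ be the event that $S_{(j+l)m}\ne S_{jm}$ for $1\le l<r$. On $\Omega$, the next $r-1$ updates leave that coordinate unchanged, so $\|g_{j+r,t}\|\ge\alpha z_{jm,t+1}$. Later updates do not use $R_t$, so $g_{k,t}=\Phi_{k,j+r}\,g_{j+r,t}$.

Both $\Omega$ and $z_{jm,t+1}$ are $\mathcal G_{(j+r)m}$-measurable. Apply (8), and then apply (9) to each of the $r$ blocks, using $d\ge2$. This gives
$$\mathbb E\|g_{k,t}\|^2\ge\frac{0.49\,\alpha^2}{2}\,\mathbb E[z_{jm,t+1}^2\mathbb 1_\Omega]\ge\alpha^2\Lambda_2^{2n}/C .$$

**Step Four: Proof of (14) for $r=\infty$.** Start the chain from $\kappa$. Let $n'=n-\lceil3\log n/\log\Lambda_\infty\rceil$, so that $\alpha\Lambda_\infty^{n'}\le C/n^3$ by (12). Take $t\ge n$ with $1\le k-t\le1/(32dH\alpha)$. Then
$$g_{k,t}=\alpha\sum_{j=t-n+1}^{t}z_{j,t}\rho_t\,\Phi_{k,j+1}\mathbf e_{S_j}.\tag{15}$$
Let $u=t-n'$ and $X=z_{u,t}\rho_t$. Since a matrix norm dominates the spectral radius, and $\Lambda_2\le\Lambda_\infty$,
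$$\mathbb EX^2\ge D_{\min}^2\kappa_{\min}\|\mathsf M_2^{n'}\|\ge\Lambda_2^{2n}/(Cn^6).$$

Let $\tilde{\mathbb P}$ have density $X^2/\mathbb EX^2$ with respect to $\mathbb P$. For $j>t$, (3) gives $\tilde{\mathbb E}w_j\le H$. For $t-n<j\le t$, split each product $z_{j,i}$ in $w_j$ into three parts.

- The factors with index above $t$ have conditional mean at most $1$ given $\mathcal G_{t+1}$, under either measure.
- The factors with index in $[u,t]$ have product at most $C\Lambda_\infty^{n'}$, by (4).
- The factors with index below $u$ have a product that is $\mathcal G_u$-measurable, with $\mathbb P$-mean at most $1$. On $\mathcal G_u$, the density of $\tilde{\mathbb P}$ is a function of $S_u$ with mean one, so it is at most $1/\kappa_{\min}$.

Hence $\tilde{\mathbb E}w_j\le Cn\Lambda_\infty^{n'}$ for these $j$. Let $\Xi=2\alpha\sum_{j=t-n+1}^{k-1}w_j$. For large $n$,
$$\tilde{\mathbb E}\,\Xi\le\frac Cn+\frac1{16d}\le\frac1{8d},\qquad\text{so}\qquad\tilde{\mathbb P}\Big(\Xi\le\frac1{4d}\Big)\ge\frac12 .$$
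On this event, (7) gives $\|\Phi_{k,j+1}-I\|\le1/(2d)$ for every $j$ in (15). Thus $\mathbf 1^\top\Phi_{k,j+1}\mathbf e_{S_j}\ge1/2$, and all terms of $\mathbf 1^\top g_{k,t}$ are non-negative. Keeping the term $j=u$ gives $\|g_{k,t}\|\ge\alpha X/(2d)$.

Therefore $\mathbb E\|g_{k,t}\|^2\ge\alpha^2\mathbb EX^2/(8d^2)$, which is (14). ∎

## D Proof of Theorem 3.3

Constants here depend only on $\gamma,\bar c,p,r$. Let $q=\gamma\bar c>1$, and define
$$Q_j=(1-\gamma)\bar c\,\frac{q^j-1}{q-1},\qquad\text{so that }Q_{j+1}\ge qQ_j .$$
Let $\ell_t$ be the length of the run of ones starting at time $t$, capped at $n$. Then
$$\Phi_K=\prod_{k<K}(1-y_k),\qquad y_k=\alpha_kQ_{\ell_{km}}.$$
The hypothesis implies $\|\Phi_K\|_{L^p}\le2\epsilon_0$. By (3), $\mathbb Ey_k\le\alpha_k$. So Markov's inequality gives, for any deterministic index set $I$,
$$\sum_{k\in I}\alpha_k\le\tfrac14\quad\Longrightarrow\quad\mathbb P\Big(\prod_{k\in I}(1-y_k)\ge\tfrac12\Big)\ge\tfrac12.\tag{16}$$

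Let $C_0=\lceil\log(4\bar c)/\log q\rceil$. Choose an integer $J$ with $\Lambda^{J-C_0}>\bar c^{\,C_0+1}$, and set $\epsilon_0=(1-1/\bar c)^J/10$.

**Step One: The first $J$ updates do not suffice.** With probability $(1-1/\bar c)^J$, we have $A_{km}=0$, and hence $y_k=0$, for all $k<J$. This event is independent of $(y_k)_{k\ge J}$. If $\sum_{J\le k<K}\alpha_k\le1/4$, then (16) gives $\mathbb E|\Phi_K|>2\epsilon_0$. Therefore $\sum_{J\le k<K}\alpha_k>1/4$.

**Step Two: Splitting the stepsizes.** Define
$$\Delta=\Big\lceil\frac{\log(4\bar c^{\,m/p})}{\log q}\Big\rceil\le C_0m,\qquad n_1=n-\Delta-1,\qquad\theta=\frac1{\sqrt q\,Q_{n_1}} .$$
The quantity $q^{n_1}$ is within constant factors of $q^n\bar c^{-m/p}$, and hence of $\Lambda^n$. For large $n$, it follows that $n_1\ge1$ and $\theta\le C\Lambda^{-n}$. It suffices to prove $K\theta>1/8$.

Suppose instead that $K\theta\le1/8$. Let $K'$ be the number of indices $k<K$ with $\alpha_k\ge\theta$. Step One gives $\sum_{J\le k<K'}\alpha_k>1/8$. Thus $K'>J$, and $\alpha_k\ge1/(8K')$ for all $k\le J$.

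**Step Three: A run that ends at the right time.** Let $T=(K'-1)m+n_1+1$. Consider the event that $A_t=1$ for $t<T$ and $A_T=0$. It has probability $\bar c^{-T}(1-1/\bar c)$. On this event, the factors of $\Phi_K$ fall into four groups.

- For $k<K'-C_0$, we have $\ell_{km}=n$. So $y_k\ge\alpha_kq^\Delta Q_{n_1+1}\ge4\bar c^{\,m/p}\alpha_k/\theta$, and $|1-y_k|\ge2\bar c^{\,m/p}\alpha_k/\theta$.
- For $K'-C_0\le k<K'$, we have $y_k\ge\theta Q_{n_1+1}\ge\sqrt q$. These factors have product at least $(\sqrt q-1)^{C_0}$ in absolute value.
- For $k\ge K'$ with $km\le T$, we have $\ell_{km}\le n_1-(k-K')$, so $y_k\le q^{-1/2-(k-K')}$. These factors have product at least $\prod_{i\ge0}(1-q^{-1/2-i})>0$.
- The factors with $km>T$ are independent of the event. Their stepsizes sum to at most $K\theta\le1/8$, so (16) applies.

Since $T\le K'm+n$, these bounds give
$$\|\Phi_K\|_{L^p}\ge\frac{\bar c^{-T/p}}{C}\prod_{k<K'-C_0}\frac{2\bar c^{\,m/p}\alpha_k}{\theta}\ge\frac{\bar c^{-(C_0+1)n}}{C}\cdot\frac{2^{K'}}{(8K'\theta)^{J-C_0}}\ge\frac1C\Big(\frac{\Lambda^{J-C_0}}{\bar c^{\,C_0+1}}\Big)^n .$$
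The last step uses $\inf_{j\ge1}2^jj^{-(J-C_0)}>0$. By the choice of $J$, the right side exceeds $2\epsilon_0$ for large $n$, a contradiction. ∎

## E Proof of Proposition 3.3

Choose $p\in(1,2]$ with $\gamma\bar c^{\,1-1/p}<1$. By (3), $\mathbb E[W_k^p|\mathcal F_k]\le C$, uniformly in $n$.

For $B\ge3$, consider the auxiliary recursion that skips update $k$ whenever $W_k>B$. With the norm of Appendix B.2 and the variables $W_k\mathbb 1_{\{W_k\le B\}}$, it satisfies Assumptions 2.1–2.3 with this $B$ and
$$A^2=CB^{2-p},\qquad\tau=t_\alpha,\qquad\delta=C\alpha+CB^{1-p}.$$
The last term bounds $\mathbb E[W_k\mathbb 1_{\{W_k>B\}}|\mathcal F_k]$, and so accounts for the skipped updates.

Take $\alpha=1/(4nB)$ and $K=\lceil2\log B/(\alpha\omega_n)\rceil$. Then $t_\alpha+n\le Cn\log B$, so $\zeta\le CB^{1-p}\log B$. For large $B$, Theorem 2.1 bounds the mean-square error of the auxiliary recursion at time $K$ by $CB^{1-p}\log B$.

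The two recursions agree through time $K$, except with probability at most $CKB^{-p}$. Therefore
$$\mathbb P(\|V_K-V^*\|_\infty>\epsilon)\le C(\epsilon^{-2}+n)B^{1-p}\log B .$$
Taking $B$ to be a sufficiently large fixed power of $n/(\epsilon\delta_0)$ proves the claim. ∎
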